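# Sharp bounds and hardness results for mediation analysis across principal strata without principal ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Li identified natural mediation effects within principal strata under a principal ignorability assumption that has two halves, one for the mediator and one for the outcome. We relax both halves and keep the other assumptions, with always-takers, compliers and never-takers all present. For a bounded outcome and a continuous mediator, we obtain sharp bounds from a two-dimensional convex problem at each covariate value. We then prove three negative results for a trial without covariates.

1. If violations are unrestricted and the outcome given the mediator is unbounded in both directions, the population natural effects can equal any real number, however rare the always-takers are.
2. For a binary outcome and a categorical mediator, the sharp upper bound on the always-taker or complier direct effect is weakly NP-hard to compute, however small the permitted violations are.
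3. For a binary outcome and $\beta$-smooth mediator densities in dimension $q$, the always-taker bound has minimax rate $n^{-\beta/(2\beta+q)}$ up to a logarithm.

If either half is retained in these settings, the bounds are respectively finite, computable by linear programming, and root-$n$ estimable for $\beta\ge q/2$.

## 1 Introduction

### 1.1 Background and motivation

A treatment $Z$ may trigger a binary event $D$ before it acts on a mediator $M$ and an outcome $Y$. Principal stratification groups units by the pair of potential events $U=(D_1,D_0)$ (Frangakis and Rubin, 2002). Cheng and Li (2023), henceforth CL, split the effect in each group into a principal natural direct effect (PNDE) and a principal natural indirect effect (PNIE), and gave multiply robust estimators of both. The main obstacle is that an observed $(Z,D)$ cell can mix two groups.

**Example 1** (Two-sided noncompliance). Units who are assigned to treatment and take it include compliers and always-takers. The complier indirect effect depends on the regression of $Y$ on $M$ among the compliers alone.

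**Example 2** (Truncation by death). Let $D$ indicate survival. The always-takers are now the always-survivors. Among treated survivors, they are mixed with units whom the treatment saved.

CL separate these mixtures by principal ignorability. Their sensitivity analysis isolates its two halves: given covariates, strata that share a cell have the same mediator distribution, and they have the same outcome regression. Neither half is testable.

For total effects, a small admixture from another stratum causes only a small ambiguity. We ask whether this remains true for mediation effects, and hence how far CL's identification and root-$n$ theorems extend beyond principal ignorability.

### 1.2 Prior work and our contribution

Total effects within strata obey the trimming bounds of Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). Chen, Harhay and Li (2026) and Park, Lu and Yang (2026) give sharp bounds on such effects under bounded violations of principal ignorability. For mediation effects, CL give formulas when the confounding functions are fully specified, but do not optimize over these functions.

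Other mediation bounds relax different assumptions. Sjölander (2009) and Huber and Lafférs (2022) allow a confounded mediator. Miles et al. (2017) and the preprint arXiv:2612.15458 bound population effects in the presence of treatment-induced confounding. We know of no earlier sharp bounds that keep the mediator ignorable within latent strata while allowing those strata to differ.

This problem is nonconvex. The stratum's outcome regression under treatment is averaged over its mediator distribution under control. The other stratum can concentrate at the mediator values that this average weights most heavily, and distort the regression there.

Theorem 2 solves the problem for continuous mediators and bounded outcomes. For binary outcomes and unrestricted violations, the bounds on the cross-world mean become weighting formulas with truncated weights. Theorems 3–5 prove the three negative results in the abstract. Theorem 5 also shows that conservative root-$n$ inference on the sharp bound is impossible. This contrasts with the dual bounds of Ji, Lei and Spector (2023), which stay valid under arbitrary nuisance estimates in randomized experiments. Our proofs use classical tools, which we credit where they appear.

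## 2 Notation, causal estimands and partial identification

We observe $(X,Z,D,M,Y)$. The covariates $X$ and the mediator take values in standard Borel spaces, and $Y$ lies in a closed set $\mathcal Y\subseteq\mathbb R$. The potential values are $D_z$, $M_{zd}$ and $Y_{zdm}$, with $M_z=M_{zD_z}$ and $Y_{zm}=Y_{zD_zm}$. For a stratum $u=d_1d_0$, define
$$\theta_u^{(zz')}=E[Y_{zM_{z'}}\mid U=u],\qquad \mathrm{PNIE}_u=\theta_u^{(11)}-\theta_u^{(10)},\qquad \mathrm{PNDE}_u=\theta_u^{(10)}-\theta_u^{(00)}.$$
The population natural effects average these over strata. We consider only models in which the means exist.

Let $\pi(x)=P(Z=1\mid x)$ and $e_u(x)=P(U=u\mid x)$. In the cell $\{Z=z,D=d\}$, let $r_{zd}(m,x)$ be the mediator density with respect to a $\sigma$-finite measure $dm$. Let $F_{zd}(\cdot\mid m,x)$ be the outcome distribution in that cell, with mean $\mu_{zd}(m,x)$. Put $f_{zd}=P(D=d\mid Z=z,x)\,r_{zd}$. We call $M$ *continuous* if $dm$ has no atoms, and we always assume that $M$ is not constant.

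**Assumption 1** (Consistency). The observed $D,M,Y$ equal their potential values at the observed arguments.

**Assumption 2** (Treatment ignorability). Given $X$, $Z$ is independent of all potential values.

**Assumption 3** (Monotonicity). $D_1\ge D_0$.

**Assumption 4** (Mediator ignorability). Given $(Z,U,X)$, the potential mediators are independent of the jointly measurable family $\{Y_{zdm}\}$.

**Assumption 5** (Positivity). The functions $\pi$, $1-\pi$, $e_{11}$, $e_{10}$, $e_{00}$ and $r_{zd}$ are positive.

These are CL's assumptions other than principal ignorability, with the independences in joint form and with compliers at every $x$. The functions $e_u$ are identified by monotonicity.

In arm $z$, compliers share the cell $D=z$ with stratum $zz$. Define
$$s_{uz}(m,x)=P(U=u\mid Z=z,D=d_z,m,x),\qquad \nu_{uz}(m,x)=E[Y_{zm}\mid U=u,x].$$
CL's confounding functions are the ratios of mediator densities and of outcome means between these two strata:
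$$\xi_M^{(z)}=\frac{s_{10,z}/e_{10}}{s_{zz,z}/e_{zz}},\qquad \xi_Y^{(z)}=\frac{\nu_{10,z}}{\nu_{zz,z}}.$$
The model $\mathcal S(\Gamma_M,\Gamma_Y)$ adds to Assumptions 1–5 the restrictions
$$\Gamma_M^{-1}\le\xi_M^{(z)}\le\Gamma_M,\qquad \Gamma_Y^{-1}\le\xi_Y^{(z)}\le\Gamma_Y,\qquad z=0,1,\tag{1}$$
read after clearing denominators. A parameter equal to 1 retains that half of principal ignorability, and a parameter equal to $\infty$ imposes nothing. We use $1<\Gamma_Y<\infty$ only for nonnegative outcomes. The *identified set* of an estimand consists of its values in all members of the model that produce the observed law.

For $0<s\le1$, define the trimmed means
$$T^-_{zd}(s)=\frac1s\int_0^sF_{zd}^{-1}(v)\,dv,\qquad T^+_{zd}(s)=\frac1s\int_{1-s}^1F_{zd}^{-1}(v)\,dv.$$
Set $T^-_{zd}(0)=\inf\mathcal Y$ and $T^+_{zd}(0)=\sup\mathcal Y$.

**Theorem 1** (Compatible models). *Measurable functions $s_{uz}\ge0$ and $\nu_{uz}$ arise from a model that satisfies Assumptions 1–5 and produces the observed law if and only if, almost everywhere,*
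$$\sum_{u:d_z=d}s_{uz}=1,\qquad \sum_{u:d_z=d}s_{uz}\nu_{uz}=\mu_{zd},\qquad T^-_{zd_z}(s_{uz})\le\nu_{uz}\le T^+_{zd_z}(s_{uz}),\tag{2}$$
$$\int s_{10,1}f_{11}\,dm=\int s_{10,0}f_{00}\,dm=e_{10}.\tag{3}$$
*In every such model,*
$$\theta_u^{(zz')}=\frac{E\int\nu_{uz}\,s_{uz'}\,f_{z'd_{z'}}\,dm}{E\,e_u(X)}.\tag{4}$$

When a stratum $u$ is fixed, we abbreviate $f_z=f_{zd_z}$, $r_z=r_{zd_z}$ and $\mu=\mu_{1d_1}$. The other stratum in its arm-$z$ cell has mass $b_z=\int f_z\,dm-e_u$. We write $\varepsilon=b_1/\int f_1\,dm$ for that stratum's share of the treated cell.

## 3 Sharp bounds on natural mediation effects

### 3.1 A dual formula

Let $\tau$ be a linear combination of the $\theta_u^{(zz')}$. This includes principal effects, population effects and contrasts between strata. Collect the values $(s_{uz},\nu_{uz})$ in a vector $v$, and let $\mathcal C(m,x)$ be the set of $v$ satisfying (1) and (2). By (4), $\tau=E\int J(v,m,X)\,dm$ for an identified function $J$.

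**Theorem 2** (Sharp bounds). *Let $\mathcal Y$ be bounded and $\Gamma_M,\Gamma_Y\in[1,\infty]$. Define*
$$H(x)=\inf_{\lambda\in\mathbb R^2}\Big\{(\lambda_0+\lambda_1)e_{10}+\int\max_{v\in\mathcal C}\big[J-\lambda_0s_{10,0}f_{00}-\lambda_1s_{10,1}f_{11}\big]\,dm\Big\}.$$
*Then $\tau\le E\,H(X)$ throughout $\mathcal S(\Gamma_M,\Gamma_Y)$.*

*(a) If $M$ is continuous, the identified set is a closed interval with upper endpoint $E\,H(X)$. The lower endpoint follows by considering $-\tau$.*

*(b) If $M$ has finitely many levels, $E\,H(X)$ exceeds the sharp upper bound by at most $3E\max_m\{\max_{\mathcal C}J-\min_{\mathcal C}J\}$.*

The expression in braces is convex in $\lambda$. For binary outcomes it can be made explicit.

**Corollary 1.** *Let $\mathcal Y=\{0,1\}$, let $M$ be continuous, and let $\Gamma_M=\Gamma_Y=\infty$. For any stratum, the sharp lower bound on $\theta_u^{(10)}$ is*
$$\frac1{E\,e_u}\,E\sup_{\lambda,\kappa\ge0}\Big\{\int\min(\mu f_0,\ \lambda\mu f_1,\ \kappa f_0)\,dm-\lambda b_1-\kappa b_0\Big\}.\tag{5}$$
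*With $S(\nu)=\max\{s\in[0,1]:s\nu\le\mu,\ s(1-\nu)\le1-\mu\}$, the sharp upper bound on $\mathrm{PNIE}_u$ is*
$$\frac1{E\,e_u}\,E\inf_{\lambda,\kappa\in\mathbb R}\Big\{(\lambda-\kappa)e_u+\int\max_{0\le\nu\le1}\big[f_1S(\nu)(\nu-\lambda)_++f_0(\kappa-\nu)_+\big]dm\Big\}.\tag{6}$$
*The opposite bounds follow by replacing $Y$ with $1-Y$.*

For always-takers, $b_0=0$ and $\theta_{11}^{(00)}$ is identified, so (5) also bounds the direct effect sharply. With $L=f_0/f_1$, the supremum in (5) becomes $\sup_{\lambda\ge0}G_x(\lambda)$, where
$$G_x(\lambda)=E[\,DY\min(L,\lambda)\mid Z=1,x\,]-\lambda e_{10}(x).$$
Under principal ignorability, the corresponding quantity is $E[DYL\mid Z=1,x]$. Thus the bound truncates the mediator weight and subtracts a linear penalty. Clipped likelihood ratios arise from contamination in a similar way in robust testing (Huber, 1965).

### 3.2 Estimation under a margin condition

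Let $\lambda(x)$ be the smallest maximizer of $G_x$. Put $I=1\{L\le\lambda\}$, $W=(1-Z)D/(1-\pi)$ and
$$\varphi=\frac{ZD}{\pi}\big\{IL(Y-\mu)+\lambda(1-I)Y-\lambda\big\}+W(I\mu+\lambda).$$

**Proposition 1.** *In the setting of Corollary 1, let $\underline\theta$ be the lower bound on $\theta_{11}^{(10)}$. Suppose that:*

*(i) $\pi$ is known and bounded away from 0 and 1;*

*(ii) $1/\Lambda\le e_{10}(x)<\int\mu f_1\,dm$ for a constant $\Lambda$;*

*(iii) $L(M,X)$ has a uniformly bounded density given $(X,Z=1,D=1)$;*

*(iv) an independent sample supplies $\hat\mu\in[0,1]$, $\hat\lambda\in[0,\Lambda]$ and $\hat L\ge0$ for which $\|\hat\mu-\mu\|_2$, $\|\hat\lambda-\lambda\|_2$ and $\|\min(\hat L,\Lambda+1)-\min(L,\Lambda+1)\|_\infty$ are $o_p(n^{-1/4})$.*

*Then $\sqrt n(\mathbb P_n\hat\varphi/\mathbb P_nW-\underline\theta)$ is asymptotically normal with mean zero and variance $E(\varphi-\underline\theta W)^2/(EW)^2$.*

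The score $\varphi$ is bounded, so no moment condition on the mediator weight is needed. Condition (iii) fails when the two cells have the same mediator law. Section 4.3 treats that case.

## 4 Three costs of relaxing both halves

This section considers a randomized trial without covariates. We assume that $E|Y|<\infty$ and that, for each stratum, $\int A\,r_0\,dm<\infty$, where $A(m)=E[\,|Y|\mid Z=1,D=d_1,m]$. The benchmark is the case in which one half is retained.

**Proposition 2.** *If $\Gamma_M=1$ or $\Gamma_Y=1$, every principal and population natural effect has a bounded identified set. If also $Y$ is binary, $M$ is categorical and the finite inputs are rational, the endpoints can be computed in polynomial time.*

### 4.1 Unbounded identified sets

**Theorem 3.** *Let $\Gamma_M=\Gamma_Y=\infty$, and suppose that the support of $F_{11}(\cdot\mid m)$ is unbounded above and below for almost every $m$.*

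*(a) For compliers or always-takers, the identified sets of $\mathrm{PNDE}_u$ and $\mathrm{PNIE}_u$ equal $\mathbb R$ if some set $B$ satisfies*
$$0<P(M\in B\mid Z=1,D=1)\le\varepsilon.$$
*Otherwise they are bounded.*

*(b) The identified sets of the population natural direct and indirect effects equal $\mathbb R$.*

The condition in (a) holds for every continuous mediator, and for every mediator with at least $1/\varepsilon$ levels. Part (b) holds even for a binary mediator. The constructions keep each stratum's mediator density positive everywhere.

In the same models, the population total effect is point identified and the principal total effects have finite bounds. The population decomposition of CL and of Tchetgen Tchetgen and VanderWeele (2014) therefore depends on principal ignorability even when always-takers are very rare.

### 4.2 Computation

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1/3]$, and fix $\Gamma_M,\Gamma_Y>1$, each rational or infinite. Let $u$ be the always-takers or the compliers. The input is an integer $\ell$ and a rational observed law with this $\varepsilon$, a binary outcome and a categorical mediator.*

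*Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the sharp upper bound on $\mathrm{PNDE}_u$ to within $2^{-\ell}$ in time polynomial in $\ell$ and the input length. If $\Gamma_M=\Gamma_Y=\infty$, the same holds for the sharp lower bound on $\mathrm{PNIE}_u$.*

In the hard instances, $M$ has the same law in every cell and $Y$ is an independent fair coin. The theorem concerns high precision. Theorem 2(b) gives an accurate outer bound when every mediator level has small probability.

### 4.3 Estimation and inference

Consider always-takers with known $\varepsilon\in(0,1/3]$, binary $Y$ and $M\in[0,1]^q$. We observe $n$ draws of $(M,Y)$ from the cell $(Z,D)=(1,1)$ and $n$ draws of $M$ from the cell $(0,1)$.

Let $g_y(m)$ be the Lebesgue density of $(M=m,Y=y)$ in the first cell. Let $\mathcal P$ contain the laws for which $g_0,g_1,r_0$ have Hölder-$\beta$ norm at most a fixed $R\ge2$, and
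$$1/3\le g_y\le2/3,\qquad 1/2\le r_0\le3/2.$$
Let $P^\circ$ be the null law with $g_0=g_1=1/2$ and $r_0=1$.

Write $\bar\theta(P)$ for the sharp upper bound on $\theta_{11}^{(10)}$. It differs from the bound on the direct effect by the identified control mean. An upper confidence limit $\hat C$ is *honest* if $P\{\hat C\ge\bar\theta(P)\}\ge0.95$ for all $P\in\mathcal P$. By Theorem 2(a), this is equivalent to covering $\theta_{11}^{(10)}$ in every compatible model.

**Theorem 5.** *Fix $\beta>0$ and $\Gamma_M,\Gamma_Y\in(1,\infty]$. There are constants $c,C>0$ such that, for large $n$,*
$$\frac{c\,n^{-\beta/(2\beta+q)}}{\log n}\le\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P|\hat\theta-\bar\theta(P)|\le Cn^{-\beta/(2\beta+q)},\tag{7}$$
$$c\,n^{-2\beta/(4\beta+q)}\le\inf_{\hat C\text{ honest}}E_{P^\circ}\{\hat C-\bar\theta(P^\circ)\}_+\le Cn^{-2\beta/(4\beta+q)}.\tag{8}$$
*If instead $\Gamma_M=1$ or $\Gamma_Y=1$, and $\beta\ge q/2$, the minimax risk in (7) is $O(n^{-1/2})$.*

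By (7), the bound is nearly as hard to estimate as the mediator density. By (8), an honest limit overshoots by more than order $n^{-1/2}$ at every finite smoothness. This is so even if the limit may be arbitrarily conservative at all laws other than $P^\circ$.

## 5 A numerical illustration

In Example 2, let $M\sim N(0,1)$ among treated survivors and $M\sim N(1,1)$ among control survivors. Let $Y$ be an independent fair coin in both cells. Under principal ignorability, all survivor effects are zero.

With both halves dropped, Lemma S2 below gives the sharp direct effect bounds $\pm\frac12\Phi\{\Phi^{-1}(2\varepsilon)+1\}$, where $\Phi$ is the standard normal distribution function. The total effect bounds are $\pm\varepsilon/\{2(1-\varepsilon)\}$.

| $\varepsilon$ | Total effect, both halves dropped | PNDE, outcome half retained | PNDE, mediator half retained | PNDE, both halves dropped |
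|---|---|---|---|---|
| 0.01 | ±0.005 | 0 | ±0.005 | ±0.073 |
| 0.05 | ±0.026 | 0 | ±0.026 | ±0.195 |
| 0.10 | ±0.056 | 0 | ±0.056 | ±0.281 |

Examining one half at a time understates the ambiguity by a factor of about 5 to 14. The factor diverges as $\varepsilon\to0$.

## 6 Discussion

The two halves of principal ignorability interact, so a sensitivity analysis should vary them jointly and let them depend on the mediator. Theorem 2 does this for bounded outcomes.

Our negative constructions need a mixed cell in the treated arm, and so they do not apply under one-sided noncompliance. Theorem 4 shows weak NP-hardness and does not exclude algorithms that are polynomial in the inverse error. We have not closed the logarithmic gap in (7). Proposition 1 covers only the always-taker bound and makes no efficiency claim.

## Supplementary Material: Proofs and technical details

### A.1 Compatible models (Theorem 1 and Proposition 2)

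***Proof of Theorem 1.*** Condition on $X=x$. By Assumptions 1–3, the density of $(U=u,M_z=m)$ is $s_{uz}f_{zd_z}$. This gives (3) and the first equation in (2).

By Assumptions 2 and 4, potential mediators and potential outcomes are independent given $(U,X)$. This gives (4). It also shows that $F_{zd}(\cdot\mid m)$ is the mixture, with weights $s_{uz}$, of the laws of $Y_{zm}$ given $U=u$. A mixture component of weight $s$ has mean in $[T^-(s),T^+(s)]$. The rest of (2) follows.

For the converse, consider a mixed cell, and let $(s,\nu)$ be the values for one of its strata. Write $Y=F^{-1}(V\mid m)$ with $V$ uniform. If $s>0$, the selection rules $1\{V\le s\}$ and $1\{V>1-s\}$ both select mass $s$, with means $T^-(s)$ and $T^+(s)$. A convex combination of them therefore selects mass $s$ with mean $\nu$.

Assign the selected outcome law to this stratum and the remainder to the other. By (2), the remainder has the prescribed mean. Where a share is zero, assign a one- or two-point law on $\mathcal Y$ with the prescribed mean. In an unmixed cell, assign $F$.

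Now draw $U$ and $Z$ independently given $X$. Given $U=u$, draw $M_{z0}=M_{z1}$ from $s_{uz}f_{zd_z}/e_u$, which is a density by (3). Let $Y_{z0m}=Y_{z1m}$ be the quantile function of the assigned law, evaluated at a fresh uniform variable. Assumptions 1–5 hold, and the observed law is reproduced. ∎

The mixture representation also gives two bounds. Without covariates,
$$s_{u1}|\nu_{u1}|\le A,\qquad |\theta_u^{(zz)}|\le E[\,|Y|\mid Z=z]/e_u.\tag{s1}$$

***Proof of Proposition 2.*** If $\Gamma_M=1$, the shares are known positive constants. If $\Gamma_Y=1$, then $\nu_{uz}=\mu_{zd_z}$ and the trimming constraints hold automatically. In either case $|\nu_{u1}|\le CA$, so (4) and (s1) give boundedness. In either case, (1)–(4) are linear in the remaining unknowns. For a categorical mediator, each endpoint is thus the value of a linear program of polynomial size. ∎

### A.2 The dual formula (Theorem 2 and Corollary 1)

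**Lemma S1.** *Let $\Psi(m)\subset\mathbb R^2\times\mathbb R$ be a measurable, integrably bounded correspondence with nonempty compact values. Let $K$ be the set of integrals of its measurable selections, and suppose that $K$ contains a point with first component $a$. If $dm$ is nonatomic, then $K$ is compact and convex, and*
$$\max\{t:(a,t)\in K\}=\inf_{\lambda\in\mathbb R^2}\Big\{\lambda\cdot a+\int\max_{(y,t)\in\Psi(m)}(t-\lambda\cdot y)\,dm\Big\}.$$
*If $dm$ has finite support, the identity holds with $K$ replaced by its convex hull.*

*Proof.* Compactness and convexity are Aumann's theorem (Aumann, 1965; Hildenbrand, 1974). The left side equals $\max_{(y,t)\in K}\inf_\lambda\{t+\lambda\cdot(a-y)\}$. The minimax theorem exchanges the two operations. By measurable selection, the maximum of a linear function over $K$ is the integral of its pointwise maxima. In the finite case, apply this argument to the compact set $\operatorname{conv}K$. ∎

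***Proof of Theorem 2.*** For fixed $x$, take $a=(e_{10},e_{10})$ and
$$\Psi(m)=\{(s_{10,0}f_{00},\ s_{10,1}f_{11},\ J):v\in\mathcal C(m,x)\}.$$
The set $\mathcal C$ is compact, because $T^\pm$ are continuous on $(0,1]$ and take the extreme values of $\mathcal Y$ at zero. The correspondence is bounded by a multiple of $\sum_{z,d}f_{zd}$. Principal ignorability supplies a feasible selection. For every feasible selection, (3) gives $\int J\,dm\le H(x)$, which proves the general bound.

(a) By Lemma S1, the attainable values of $\int J\,dm$ form a compact interval $[H^-(x),H(x)]$. Its endpoints are measurable, since the dual optimization can be restricted to rational multipliers.

Fix $t\in[0,1]$. Functions $v(\cdot)$ form a Polish space under convergence in a finite measure equivalent to $dm$. The feasible pairs $(x,v(\cdot))$ with objective $(1-t)H^-(x)+tH(x)$ form a measurable set with nonempty sections. The von Neumann selection theorem gives a selection with a jointly measurable version. By Theorem 1, the value $(1-t)EH^-+tEH$ is attained.

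(b) We follow the duality gap argument of Aubin and Ekeland (1976). By Lemma S1, $(a,H(x))\in\operatorname{conv}K$. The Shapley–Folkman lemma in $\mathbb R^3$ writes this point as a sum of points in $\operatorname{conv}\Psi(m)$, all but at most three of which lie in $\Psi(m)$.

At each exceptional level, keep the averaged shares and set $\nu_{uz}=\mu_{zd_z}$. The resulting vector lies in $\mathcal C$, because the restrictions on the shares are linear. Equation (3) is preserved, and each replacement loses at most $\max_{\mathcal C}J-\min_{\mathcal C}J$. ∎

***Proof of Corollary 1.*** Write $s_z=s_{uz}$ and $\nu=\nu_{u1}$. For a binary outcome, the constraints on these quantities are
$$\nu,s_0\in[0,1],\qquad 0\le s_1\le S(\nu),\qquad \int(1-s_z)f_z\,dm=b_z.$$
Any such choice extends to a solution of (2)–(3) by giving the remainder of each cell to the other stratum. Apply Lemma S1 and the selection argument above.

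For (5), the pointwise Lagrangian to be minimized is
$$s_0\nu f_0+\lambda(1-s_1)f_1+\kappa(1-s_0)f_0.$$
A negative multiplier gives a dual value of at most zero: take $s_1=\nu=0$ if $\lambda<0$, and otherwise take $s_1=1$ and $s_0=0$. The value at $\lambda=\kappa=0$ is zero, so we may assume $\lambda,\kappa\ge0$.

By linearity, $s_0\in\{0,1\}$. For $s_0=0$, the minimum is $\kappa f_0$. For $s_0=1$, the least feasible $\nu$ is $\{1-(1-\mu)/s_1\}_+$, read as zero at $s_1=0$. The Lagrangian is then nonincreasing in $s_1$ on $[0,1-\mu]$ and concave on $[1-\mu,1]$. Its minimum is $\min(\lambda\mu f_1,\mu f_0)$.

For (6), the pointwise Lagrangian is $s_1f_1(\nu-\lambda)+s_0f_0(\kappa-\nu)$. Maximizing over the shares for fixed $\nu$ gives the formula. ∎

### A.3 The truncated estimator (Proposition 1)

***Proof of Proposition 1.*** By (iii), the derivative $G_x'(t)=\int\mu1\{L>t\}f_1\,dm-e_{10}$ is uniformly Lipschitz. By (ii), $G_x'(0)>0$ and $G_x(t)\le1-t/\Lambda$. Hence $0<\lambda\le\Lambda$, $G_x'(\lambda)=0$ and
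$$|G_x(\hat\lambda)-G_x(\lambda)|\le C|\hat\lambda-\lambda|^2.$$
Condition on the training sample. Using $\hat L(\mu-\hat\mu)+L\hat\mu=(\hat L-L)(\mu-\hat\mu)+L\mu$, we obtain
$$E[\hat\varphi\mid x]=G_x(\hat\lambda)+\int\hat I(\hat L-L)(\mu-\hat\mu)f_1\,dm+\int_{\{\hat I\ne1(L\le\hat\lambda)\}}\mu\,|L-\hat\lambda|\,f_1\,dm.$$

Let $\delta$ be the sup-norm error in (iv). It is below 1 with probability tending to one. On that event, $|\hat L-L|\le\delta$ wherever $\hat I=1$, and $|L-\hat\lambda|\le\delta$ on the domain of the last integral. By (iii), the bias of $\hat\varphi$ is at most
$$C\{\|\hat\lambda-\lambda\|_2^2+\delta\|\hat\mu-\mu\|_2+\delta^2\}=o_p(n^{-1/2}).$$

Next, $\hat I\ne I$ implies $|L-\lambda|\le\delta+|\hat\lambda-\lambda|$, and there $f_0=Lf_1\le Cf_1$. Since the scores are bounded, $\|\hat\varphi-\varphi\|_2=o_p(1)$. Chebyshev's inequality gives $\mathbb P_n\hat\varphi=\mathbb P_n\varphi+o_p(n^{-1/2})$. Finally, $E\varphi=\underline\theta\,EW$, so the central limit theorem and the delta method complete the proof. ∎

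### A.4 Unbounded identified sets (Theorem 3)

***Proof of Theorem 3.*** (a) Let $w=\int_Br_1\,dm\in(0,\varepsilon]$. For $\delta\in(0,1-\varepsilon]$ and $t\in[-1,1]$, set
$$(s_{u1},\nu_{u1})=\begin{cases}\big(\delta,\ (1-|t|)\mu+|t|\,T_{11}^{\operatorname{sign}t}(\delta)\big)&\text{on }B,\\[2pt]\big((1-\varepsilon-\delta w)/(1-w),\ \mu\big)&\text{off }B.\end{cases}$$
Both shares lie strictly between 0 and 1, and their average is $1-\varepsilon$. Give the remainder to the other stratum, and split the control cell as under principal ignorability. Theorem 1 applies.

By (s1) and dominated convergence, all the means are continuous in $(\delta,t)$. As $\delta\downarrow0$, $T^\pm_{11}(\delta)\to\pm\infty$ monotonically. Since $\int_Br_0\,dm>0$, we have
$$\theta_u^{(10)}=\int\nu_{u1}r_0\,dm\to\pm\infty\quad\text{for }t=\pm1.$$
The means $\theta_u^{(11)}$ and $\theta_u^{(00)}$ stay bounded by (s1). The parameter set is connected, so both effects take every real value.

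If no such $B$ exists, the mediator has finitely many levels, each with probability $w_m>\varepsilon$. In every compatible model, $w_m\{1-s_{u1}(m)\}\le\varepsilon$. Thus $s_{u1}(m)\ge1-\varepsilon/w_m>0$, and (s1) bounds $\nu_{u1}$.

(b) Some $B$ has $0<w\le1/2$, and one of the two strata has $\varepsilon\ge1/2$. Apply the construction to that stratum. The other stratum has regression $\mu$ off $B$ and share at least $\varepsilon$ on $B$, so its cross-world mean stays bounded by (s1). The never-takers are unchanged. Hence $E\,Y_{1M_0}$ takes every real value, while $E\,Y_{1M_1}$ and $E\,Y_{0M_0}$ are fixed. ∎

### A.5 Computation (Theorem 4)

Consider always-takers with a binary outcome and no covariates, and let $\rho=1-s_{u1}$. The mediator restriction in (1) says that
$$\rho_-\le\rho\le\rho_+,\qquad \rho_\pm=\frac{\varepsilon\Gamma_M^{\pm1}}{1-\varepsilon+\varepsilon\Gamma_M^{\pm1}},$$
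with the limiting values 0 and 1 when $\Gamma_M=\infty$.

The two stratum means $\nu,\nu'\in[0,1]$ satisfy $(1-\rho)\nu+\rho\nu'=\mu$. Under (1), the largest feasible $\nu$ is
$$h(\rho,\mu)=\min\{1,\ \mu/(1-\gamma\rho)\},\qquad\gamma=1-1/\Gamma_Y.$$
Therefore, when $\mu>0$,
$$\bar\theta=\sup\Big\{\int h(\rho,\mu)\,r_0\,dm:\ \rho_-\le\rho\le\rho_+,\ \int\rho\,r_1\,dm=\varepsilon\Big\}.\tag{s2}$$

For $\Gamma_M,\Gamma_Y>1$ and $\varepsilon\le1/3$, define
$$\rho_*=\min\{\rho_+,1/(2\gamma)\},\qquad w=\frac{\varepsilon-\rho_-}{\rho_*-\rho_-}\in(0,1).$$
Let $h_-<h_*$ be the values of $h(\cdot,1/2)$ at $\rho_-$ and $\rho_*$. Let $\chi$ be the affine function through these two points.

**Lemma S2.** *For some $c>0$ and all $\rho\in[\rho_-,\rho_+]$,*
$$\chi(\rho)-h(\rho,1/2)\ge c\operatorname{dist}(\rho,\{\rho_-,\rho_*\}).\tag{s3}$$
*If $\mu\equiv1/2$ and $M$ is continuous, then*
$$\bar\theta=h_-+(h_*-h_-)\sup\Big\{\int_Br_0\,dm:\int_Br_1\,dm=w\Big\}.\tag{s4}$$

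*Proof.* On $[\rho_-,\rho_*]$, the second derivative of $h(\cdot,1/2)$ is at least $\gamma^2$. Thus $\chi-h\ge\gamma^2(\rho-\rho_-)(\rho_*-\rho)/2$ there. Beyond $\rho_*$, $h$ is constant and $\chi$ has positive slope. This proves (s3).

For a feasible $\rho$, put $t=\min\{1,(\rho-\rho_-)/(\rho_*-\rho_-)\}$. Then $h\le h_-+(h_*-h_-)t$ and $\int t\,r_1\,dm\le w$. By the Neyman–Pearson lemma and nonatomicity, $\int t\,r_0\,dm$ is maximized by the indicator of a set $B$ with $\int_Br_1\,dm=w$. Taking $\rho=\rho_*$ on $B$ and $\rho=\rho_-$ elsewhere attains the bound. ∎

***Proof of Theorem 4.*** The PARTITION problem asks whether positive integers $a_1,\dots,a_k$ with sum $2N$ have a subset with sum $N$. It is NP-complete (Karp, 1972). Encoding such problems through a convex objective goes back to Sahni (1974).

*The instance.* For a fixed rational $w\in(0,1)$, let $4\kappa$ be the smallest positive number among $w$, $1-w$ and $|1-2w|$. Give $k+2$ mediator levels the probabilities
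$$p_i=\kappa a_i/N\quad(i\le k),\qquad p_{k+1}=w-\kappa,\qquad p_{k+2}=1-w-\kappa.$$
Put $\Delta=\min_B|p(B)-w|$. A solution of PARTITION, together with level $k+1$, gives $\Delta=0$.

If there is no solution, then $\Delta\ge\kappa/N$. To see this, note that a set containing both or neither of the last two levels misses $w$ by at least $2\kappa$. So does a set containing only level $k+2$ of the two, unless $w=1/2$. In the remaining cases the discrepancy is $\kappa|\sum_{i\in B,\,i\le k}a_i-N|/N$.

Use this mediator law in every cell, and let $Y$ be an independent fair coin.

*Direct effect among always-takers.* Take $w$ as in Lemma S2. Every feasible $\rho$ has $\sum_mp_m\chi(\rho_m)=\chi(\varepsilon)$. Round each $\rho_m$ to the nearer of $\rho_-$ and $\rho_*$. The triangle inequality gives
$$\sum_mp_m\operatorname{dist}(\rho_m,\{\rho_-,\rho_*\})\ge(\rho_*-\rho_-)\Delta.$$
By (s2) and (s3), $\bar\theta\le\chi(\varepsilon)-c'\Delta$. If $\Delta=0$, a two-valued $\rho$ attains $\chi(\varepsilon)$. Since $\theta_u^{(00)}=1/2$, the upper bound on the direct effect separates yes-instances from no-instances by at least $c''/N$.

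*Indirect effect among always-takers.* Let $\Gamma_M=\Gamma_Y=\infty$, and build the instance with $w=\varepsilon$. We have
$$-\mathrm{PNIE}_u=\sum_mp_m\frac{(\nu_m-\frac12)(\rho_m-\varepsilon)}{1-\varepsilon},\qquad \Big|\nu_m-\frac12\Big|\le\min\Big\{\frac12,\frac{\rho_m}{2(1-\rho_m)}\Big\}.$$
For $\rho_m\ge\varepsilon$, the fraction in the sum is at most $\rho_m/2-\varepsilon(1-\rho_m)/2$. For $\rho_m<\varepsilon$, it is at most $\rho_m\varepsilon/\{2(1-\varepsilon)\}\le\rho_m/4$. Summing, and then rounding to $\{0,1\}$, gives
$$-\mathrm{PNIE}_u\le\frac\varepsilon2-\frac\varepsilon2\sum_mp_m\min(\rho_m,1-\rho_m)\le\frac\varepsilon2(1-\Delta).$$
If $\Delta=0$, the value $\varepsilon/2$ is attained by $\rho=\nu=1$ on a set of probability $\varepsilon$ and $\rho=0$ elsewhere. The gap is again at least a constant times $1/N$.

*Compliers.* The restrictions (1) are symmetric in the two strata, so the problem in the treated cell is unchanged. Let never-takers make up a share $\eta$ of the cell $(0,0)$. The complier law of $(M,Y)$ under control is then within $\eta$ of the cell law in total variation, and it may equal the cell law. Each endpoint is therefore within $2\eta$ of the one computed above. Take $\eta$ to be a sufficiently small rational constant divided by $N$.

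In all cases the instance has polynomial size, and precision $\ell=O(1+\log N)$ decides PARTITION. ∎

### A.6 Estimation and inference (Theorem 5)

***Proof of Theorem 5.***

*Step 1: a family of alternatives.* Take $w$ from Lemma S2. Choose a nonzero smooth function $\psi$ with $\int\psi=0$ and $|\psi|\le1$, supported in a compact subset of $(0,1)^q$ of volume at most $\min(w,1-w)$.

Divide $[0,1]^q$ into $k=N^q$ equal cubes, and let $\psi_j$ be the copy of $\psi$ rescaled to cube $j$. For $\omega\in[-1,1]^k$, set
$$g_0=g_1=\tfrac12,\qquad r_0=1+a\sum_j\omega_j\psi_j,\qquad a=c_0N^{-\beta}.$$
For small $c_0$, all these laws belong to $\mathcal P$. Some set of volume $w$ contains $\{r_0>1\}$ and avoids $\{r_0<1\}$. Thus (s4) gives
$$\bar\theta(P_\omega)=\bar\theta(P^\circ)+c_1\frac ak\sum_j|\omega_j|,\qquad c_1=\tfrac12(h_*-h_-)\|\psi\|_1.\tag{s5}$$

*Step 2: the lower bound in (7).* We use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999). For every even $K$, there are two laws on $[-1,1]$ whose first $K$ moments agree and whose means of $|\omega|$ differ by at least $c/K$ (Cai and Low, 2011, Lemma 1).

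Take $K=2\lceil\log n\rceil$ and $N=\lceil n^{1/(2\beta+q)}\rceil$, so that $na^2/k\le1$. Draw the $\omega_j$ independently from one law or the other.

The distribution of the cube memberships does not depend on $\omega$. Given these memberships, different cubes are independent. If cube $j$ holds $n_j$ control observations, their rescaled positions have density $E\prod_{i\le n_j}\{1+a\omega_j\psi(t_i)\}$.

Expand this product. Terms indexed by different subsets are orthogonal, and terms of degree at most $K$ agree under the two priors. The squared total variation distance in that cube is therefore at most $\sum_{l>K}\binom{n_j}{l}a^{2l}$. Since $E\binom{n_j}{l}\le(n/k)^l/l!$, the distance between the full mixtures is at most
$$k\Big(\sum_{l>K}\frac1{l!}\Big)^{1/2}\longrightarrow0.$$

By (s5), the prior means of $\bar\theta$ differ by at least $ca/K$. The prior standard deviations are $O(ak^{-1/2})=o(a/K)$. Suppose an estimator had maximum risk below a sufficiently small multiple of $a/K$. By Markov's inequality, thresholding it at the midpoint would give a test whose two error probabilities sum to less than $1/2$. This contradicts the bound on the distance.

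*Step 3: the lower bound in (8).* Following Ingster (1987), take independent fair signs $\omega_j$ and $N=\lceil n^{2/(4\beta+q)}\rceil$. Let $\omega'$ be an independent copy. The chi-squared divergence of the mixture from the null is
$$E\Big(1+\frac{a^2\|\psi\|_2^2}{k}\sum_j\omega_j\omega_j'\Big)^n-1\le\exp\Big(\frac{n^2a^4}{2k}\Big)-1\le e^{c_0^4/2}-1.$$
For small $c_0$, the total variation distance is at most $1/2$. Every alternative has $\bar\theta=\bar\theta(P^\circ)+c_1a$. An honest limit therefore reaches this value with probability at least $0.45$ under $P^\circ$.

*Step 4: the upper bound in (7).* Applying Lemma S1 to (s2) gives
$$\bar\theta=\inf_\lambda\Big\{\lambda\varepsilon+\int\max_{\rho_-\le\rho\le\rho_+}\big[h(\rho,\mu)r_0-\lambda\rho r_1\big]dm\Big\},$$
where $r_1=g_0+g_1$ and $\mu=g_1/r_1\in[1/3,2/3]$.

On this range, $h$ is nondecreasing in $\rho$ and 3-Lipschitz in each argument. Also, $r_0/r_1\le9/4$. The inner maximum is attained at $\rho_+$ for $\lambda\le0$ and at $\rho_-$ for $\lambda\ge7$. Hence we may restrict $\lambda$ to $[0,7]$.

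With that restriction, the formula defines an $L_1$-Lipschitz functional of $g=(g_0,g_1,r_0)$ on all triples obeying the pointwise bounds of $\mathcal P$.

Let $\Pi$ be the projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the $N^q$ cubes. The empirical projection estimator of $g$ has $L_2$ bias $O(N^{-\beta})$. Its covariance operator has norm $O(1/n)$ and rank $O(N^q)$. Take $N\asymp n^{1/(2\beta+q)}$, clip the estimate to the pointwise bounds, and substitute it into the formula. The risk is $O(n^{-\beta/(2\beta+q)})$.

*Step 5: the upper bound in (8).* We bound a distance by estimating its square, as in Robins and van der Vaart (2006). Take $N\asymp n^{2/(4\beta+q)}$, and form unclipped projection estimators $\hat g^{(1)},\hat g^{(2)}$ from two halves of the data. Put
$$V=\langle\hat g^{(1)}-g^\circ,\ \hat g^{(2)}-g^\circ\rangle,\qquad v=\|\Pi(g-g^\circ)\|_2^2.$$
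Then $EV=v$ and $\operatorname{Var}V\le C(v/n+N^q/n^2)$. By Chebyshev's inequality, $v\le2V+CN^{q/2}/n$ with probability at least $0.95$.

The Lipschitz property and the bias bound now show that
$$\hat C=\bar\theta(P^\circ)+C\big\{\sqrt{V_+}+n^{-2\beta/(4\beta+q)}\big\}$$
is honest for large enough $C$. Under $P^\circ$, $E\sqrt{V_+}\le(\operatorname{Var}V)^{1/4}=O(n^{-2\beta/(4\beta+q)})$.

*Step 6: one half retained.* If $\Gamma_M=1$ or $\Gamma_Y=1$, then (s2) and $\mu\le2/3\le1-\varepsilon$ give
$$\bar\theta=\frac{\int\mu r_0\,dm}{1-\gamma\varepsilon}.$$
On half the data, estimate $\mu$ and $\zeta=r_0/r_1$ using the clipped estimators of Step 4. On the other half, add the control average of $\hat\mu(M)$ to the treated average of $\hat\zeta(M)\{Y-\hat\mu(M)\}$.

This is the usual one-step estimator of $\int\mu r_0\,dm$. Its conditional variance is $O(1/n)$, and its conditional bias is $\int(\hat\zeta-\zeta)(\mu-\hat\mu)r_1\,dm$. By the Cauchy–Schwarz inequality, the expected absolute bias is $O(n^{-2\beta/(2\beta+q)})$, which is $O(n^{-1/2})$ when $\beta\ge q/2$. ∎
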